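\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\D}{\Delta}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\At}{\mathit{At}}
\newcommand{\rul}{\leftarrow}
\newcommand{\PA}{\mathrm{PA}^-}
\newcommand{\Even}{\mathit{Even}}
\newcommand{\Good}{\mathit{Good}}
\newcommand{\Tail}{\mathit{Tail}}
\newcommand{\Ok}{\mathit{Ok}}
\newcommand{\Yes}{\mathit{Yes}}
\newcommand{\defin}[1]{\left\{\begin{array}{l}#1\end{array}\right\}}

\title{A Logical Study of Rule Sets That Are Iterated Inductive Definitions in Every Context}
\author{Claude}
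\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stratified rule set is an iterated inductive definition, in the sense of Denecker, Bogaerts and Vennekens, whatever the values of its parameters. We ask whether the converse holds, for finite first-order rule sets and with contexts ranging over all structures. A rule set that is a monotone definition in every context, or an ordered definition in every context, is essentially stratified. For iterated definitions the converse fails. Being one in every context is $\Pi^1_2$-complete, and $\Pi^1_1$-complete if no quantifiers alternate over defined atoms. We show that stratified auxiliary concepts can always be incorporated in an iterated definition. Hence a rule set that is iterated on a class of contexts definable by stratified rules can be rewritten, with extra predicates, into one that is iterated everywhere. On finite structures, such rule sets decide every language in UP, and one of them defines a property that no rule set defines under the well-founded semantics.
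\end{abstract}

\section{Introduction}

This paper studies rule sets that are inductive definitions however their parameters are interpreted. We work in the framework of \citet{DBV17}. There, a set of rules $\forall\bar x\,(P(\bar x)\rul\varphi)$ is evaluated in a \emph{context}, a structure that interprets the symbols not being defined. The rule set is an \emph{iterated definition} in that context if the defined atoms can be arranged in well-ordered layers of the following kind: each atom depends arbitrarily on lower layers, monotonically on its own layer, and not at all on higher ones. In a \emph{monotone} definition there is one layer. In an \emph{ordered} definition no atom depends on its own layer.

In general, these properties vary with the context. The rule set
\[
\D_{ev}=\defin{\Even(n)\rul n=0\\ \Even(n)\rul\exists m\,(n=m+1\land\neg\Even(m))}
\]
is an ordered definition in the natural numbers, but not even an iterated one in the integers. Denecker et al.\ observe that syntactic stratification, as in \citet{ML71} and \citet{ABW88}, guarantees an iterated definition in every context, at the price of excluding examples like this one.

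Is that price unavoidable? In other words, \emph{is a rule set that is an iterated definition in every context a stratified rule set in disguise?} There is reason to expect so. By the theorem of \citet{Lyndon59}, a rule set that is monotone in every context is equivalent to a positive one. Compactness, moreover, tends to turn arbitrarily many layers into an infinite descending chain of them.

The following variant of $\D_{ev}$ shows what this reasoning misses. Here $\PA$ is the sentence axiomatizing the non-negative parts of discretely ordered rings.
\[
\D_{ev}^\circ=\defin{
\Even(n)\rul n=0\\
\Even(n)\rul\PA\land\exists m\,(n=m+1\land\neg W(m,m))\\
W(m,x)\rul x=0\land\Even(m)\\
W(m,x)\rul\exists y\,(x=y+1\land W(m,y))}
\]
The value of $\Even(m)$ now reaches $\Even(m+1)$ through a chain of atoms $W(m,0),\dots,W(m,m)$, which we call a \emph{wire}. In $\N$ this changes nothing. If $m$ is nonstandard, the far end of the wire does not depend on its beginning, and the descending chain of dependencies is cut. This rule set is an iterated definition in every context, although it needs infinitely many layers in $\N$.

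We determine how far this phenomenon goes. The first group of results classifies the rule sets that are definitions in every context. The first line of the table is classical.
\begin{center}
\begin{tabular}{lll}
\hline
In every context & Recognition & Layers needed, over all contexts\\
\hline
monotone & $\Sigma^0_1$-complete & one\\
ordered & $\Sigma^0_1$-complete & bounded by an integer\\
iterated, alternation-free & $\Pi^1_1$-complete & bounded by a recursive ordinal\\
iterated & $\Pi^1_2$-complete & may have no ordinal bound\\
\hline
\end{tabular}
\end{center}
``Alternation-free'' means that no defined atom in a rule body lies under alternating quantifiers.

The second group concerns what such rule sets can express. If a rule set is an iterated definition on a class of contexts definable by stratified rules, then it can be rewritten, with auxiliary predicates, into an iterated definition on all contexts (Corollary~\ref{cor:extend}). Such classes include the natural numbers, the well-founded graphs and the finite ordered structures. The rewritten rule sets can go beyond stratification, and beyond the well-founded semantics, already on finite structures (Theorem~\ref{thm:lfp}). One of them factors integers (Theorem~\ref{thm:up}).

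The next section situates these results. Section~\ref{sec:formal} fixes the formal notions, Sections~\ref{sec:ordered}--\ref{sec:general} treat recognition, and Sections~\ref{sec:aux} and~\ref{sec:beyond} treat expressive power.

\section{Scope and related work}

\subsection{Related work}

Conditions more liberal than stratification were studied by \citet{DT08}, \citet{DV14} and \citet{DBV17}. The contrast between stratified and context-dependent definitions recurs in the proof theory of \citet{VD26}. To our knowledge, the converse question has not been considered.

The closest results concern \emph{local stratification} of logic programs. It is $\Pi^1_1$-complete \citep{CB94}, and locally stratified programs define exactly the hyperarithmetic sets \citep{BMS95}. That condition is syntactic and concerns one context, the Herbrand structure. The reduction in Section~\ref{sec:af} is in the same spirit, but it must also produce layers in every nonstandard context. Section~\ref{sec:ordered} is in the tradition of the boundedness theorem of \citet{BM78}.

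\citet{VWMD07} studied when auxiliary predicates preserve well-founded and stable models. Section~\ref{sec:aux} preserves the existence of an induction order, which the direct introduction of an auxiliary predicate can destroy. It uses a standard idea from the method of pseudohierarchies \citep[Section V.4]{Simpson09}: an ill-founded imitation of an induction begins with the genuine stages.

Section~\ref{sec:beyond} draws on implicit definability. \citet{Kolaitis90} related it to unambiguous computation. \citet{DHK95} separated it from finite-variable logic, using the rigid structures of \citet{GS96}. Our structures are a variant of theirs and of those of \citet{CFI92}. What we add is that implicit definitions can be simulated by rule sets that are iterated in every context. The co-NP-hardness theorem of \citet{DBV17} concerns safe inductions \citep[see also][]{BVD17}, and its proof uses contexts in which the rule set is not an iterated definition.

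\subsection{Limits of the study}

Rule sets are finite and their bodies are first-order (FO). ``Every context'' includes the infinite ones. We study the formal, semantic notion of iterated definition, and we do not claim that our constructions resemble definitions in mathematical text.

\section{Formal definitions and layerings}\label{sec:formal}

\subsection{Preliminaries}

A \emph{rule set} $\D$ is a finite set of rules $P(\bar x)\rul\varphi$, where $\bar x$ are distinct variables, implicitly universally quantified. Predicates in heads are \emph{defined}, and the other non-logical symbols are \emph{parameters}. A \emph{context} $\OO$ interprets the parameters, and possibly further symbols, but no defined predicate. We write $\At$ for the set of \emph{atoms} $P(\bar a)$, with $P$ defined and $\bar a$ in the domain of $\OO$. Interpretations of the defined predicates are identified with sets $I\subseteq\At$. We write $I\vdash A$ if the body of some rule instance with head $A$ is true in $\OO$ expanded with $I$. A set $I$ is \emph{saturated} on $X\subseteq\At$ if it contains every $A\in X$ with $I\vdash A$.

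The set $\At$ is a finite disjoint union of powers of the domain, so we may treat it as an additional sort of $\OO$. Sets of atoms are unary predicates on this sort, and ``$I\vdash A$'' is an FO formula. Formulas and rules using the new sort translate back by distinguishing cases on predicate symbols.

A rule set is \emph{positive} if defined predicates occur only positively in bodies. It is \emph{stratified} if it is a union of positive rule sets $\Theta_1,\dots,\Theta_n$ such that no predicate defined in $\Theta_j$ occurs in $\Theta_i$ for $i<j$. The standard numbers form an initial segment of every model of $\PA$, and bounded formulas about them have their standard truth values \citep{Kaye91}.

\begin{definition}[\citealp{DBV17}]
Let $\D$ be a rule set and $\OO$ a context.
\begin{itemize}
\item $\D$ is \emph{monotone} in $\OO$ if $I\subseteq J$ and $I\vdash A$ imply $J\vdash A$.
\item $\D$ is \emph{ordered} in $\OO$ if there is a strict well-founded order $\prec$ on $\At$ such that $I\cap\{B\mid B\prec A\}$ determines whether $I\vdash A$.
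\item $\D$ is \emph{iterated} in $\OO$ if there is a transitive relation $\propto$ on $\At$ with the following two properties, where $B\prec A$ means $B\propto A$ and not $A\propto B$. First, $\prec$ is well-founded. Second, $I\vdash A$ implies $J\vdash A$ whenever $I$ and $J$ agree on $\{B\mid B\prec A\}$ and $I\cap\{B\mid B\propto A\}\subseteq J$.
\end{itemize}
\end{definition}

In the last case, consider induction processes that start from $\emptyset$ and add a derivable atom $A$ only when the current set is saturated on $\{B\mid B\prec A\}$. The confluence theorem of \citet{DBV17} says that such processes can be continued until they are saturated on $\At$. It also says that they then all have the same limit, which does not depend on $\propto$. This limit is the \emph{defined set}.

\begin{definition}
$\D$ is \emph{universally} monotone, ordered or iterated if it has the corresponding property in every context.
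\end{definition}

\subsection{Layerings}

It is convenient to replace $\propto$ by ordinal levels. Given a map $\rho$ from $\At$ to the ordinals, \emph{layer} $\alpha$ is the set of atoms $A$ of \emph{level} $\rho(A)=\alpha$. Write $I\le_\alpha J$ if $I$ and $J$ agree below level $\alpha$ and every atom of level $\alpha$ in $I$ is in $J$.

\begin{definition}
The map $\rho$ is a \emph{layering} if $I\le_{\rho(A)}J$ and $I\vdash A$ imply $J\vdash A$. Equivalently:
\begin{equation}\tag{$*$}
\begin{array}{l}
\text{if $I\vdash A$ and $J\nvdash A$, then some $B\in I\setminus J$ has $\rho(B)\le\rho(A)$,}\\
\text{or some $B\in J\setminus I$ has $\rho(B)<\rho(A)$.}
\end{array}
\end{equation}
It is \emph{strict} if the part of $I$ below level $\rho(A)$ determines whether $I\vdash A$. The \emph{height} of $\D$ in $\OO$ is the least $\eta$ such that some layering has all levels below $\eta$.
\end{definition}

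\begin{proposition}\label{prop:layer}
$\D$ is iterated (ordered) in $\OO$ iff it has a (strict) layering. Given a layering, the defined set $M$ is saturated, and $M\le_\alpha N$ for every $N$ that agrees with $M$ below level $\alpha$ and is saturated on layer $\alpha$.
\end{proposition}
\begin{proof}
Given $\rho$, let $B\propto A$ iff $\rho(B)\le\rho(A)$. Given $\propto$, let $\rho$ be the rank function of $\prec$. If $A\propto B\propto A$, then $A$ and $B$ have the same $\prec$-predecessors by transitivity. So $B\propto A$ implies $\rho(B)\le\rho(A)$, and $\rho$ is a layering. The ordered case uses $\rho(B)<\rho(A)$ and the rank function in the same way.

Once the lower layers are fixed, the rules induce a monotone operator on layer $\alpha$. Concatenating the least fixpoint constructions of these operators gives an induction process of the required kind with a saturated limit. By confluence, this limit is $M$.
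\end{proof}

In particular, stratified rule sets are universally iterated.

\begin{example}
We check that $\D_{ev}^\circ$ is universally iterated. If $\OO\not\models\PA$, put $\Even$ at level $0$ and $W$ at level $1$. Otherwise give $\Even(n)$ level $n+1$ if $n$ is standard, and level $1$ if not. Give $W(m,x)$ the level of $\Even(m)$ if $x$ is standard, and level $0$ if not. Each $W$-atom depends only on its own layer, positively, and $W(m,m)$ is always strictly below $\Even(m+1)$.
\end{example}

\section{Monotone and ordered definitions}\label{sec:ordered}

We begin with the cases in which the expected converse holds. Literal stratification is too much to ask, since one predicate may be spread over several layers.

\begin{definition}
$\D$ is \emph{essentially stratified} if there are FO formulas $u_0,\dots,u_k$ over the parameters that define, in every context, the layers of a layering with levels $0,\dots,k$.
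\end{definition}

\begin{proposition}
If $\D$ is essentially stratified, then some stratified rule set defines the same relations in every context.
\end{proposition}
\begin{proof}
Split each defined predicate $P$ into $P_0,\dots,P_k$, and add rules $P(\bar x)\rul P_i(\bar x)$. Replace each original rule $P(\bar x)\rul\varphi$ by the rules $P_i(\bar x)\rul u_i(P(\bar x))\land\varphi_i$. Here $\varphi_i$ results from $\varphi$ by replacing each defined atom $Q(\bar t)$ with $\bigvee_{j\le i}(u_j(Q(\bar t))\land Q_j(\bar t))$. The disjunction of the bodies for $P_i$ is monotone in the predicates with index $i$, in all structures. By Lyndon's theorem it is equivalent to a formula, without new symbols, that is positive in them. The resulting strata compute the least fixpoints of Proposition~\ref{prop:layer}.
\end{proof}

Universally monotone rule sets are essentially stratified, with $k=0$. For ordered definitions, the difficulty is that the order in each context is an arbitrary relation, so compactness cannot be applied to it directly.

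\begin{theorem}\label{thm:ordered}
A rule set is universally ordered iff finitely many FO formulas over its parameters define the layers of a strict layering in every context. In particular, a universally ordered rule set is essentially stratified.
\end{theorem}

We use two facts from \citet{BS76}; see also \citet[Chapter 15]{Kaye91}. Every consistent theory in a finite vocabulary has a countable recursively saturated model. Such a model $\OO$ is \emph{resplendent}: if a recursively enumerable (r.e.) theory with finitely many new symbols is consistent with the complete theory of $(\OO,\bar a)$, then $(\OO,\bar a)$ can be expanded to a model of it.

\begin{proof}
One direction is immediate. For the other, let $\D$ be universally ordered. For formulas $u,v$ over the parameters with one free atom variable, write $u\lhd v$ if the following sentence, with new predicates $I,J$, is valid:
\[
\forall A\,\Big(v(A)\land\forall B\,\big(u(B)\Rightarrow(I(B)\Leftrightarrow J(B))\big)\land I\vdash A\ \Rightarrow\ J\vdash A\Big).
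\]
Call a formula \emph{settled} if it ends a chain $u_0\lhd u_1\lhd\dots\lhd u_k$ with $u_0$ unsatisfiable. The settled formulas form an r.e.\ set. They are closed under disjunction: pad the shorter of two chains by repeating $u_0$, and take termwise disjunctions.

Suppose that some chain ends in a valid formula. Then $\rho(A)=\min\{i\mid u_i(A)\}$ is a strict layering in every context, and we are done.

Suppose not. By compactness, $\{\neg u(A)\mid u\text{ settled}\}$ is consistent. Take a countable recursively saturated context $\OO$ in which the set $X$ of atoms satisfying no settled formula is non-empty. Let $\rho$ be a strict layering in $\OO$, and let $A\in X$ have least level.

Consider the r.e.\ theory stating that $I\vdash A$, that $J\nvdash A$, and that $I$ and $J$ agree on $u$, for each settled $u$. If it were inconsistent with the theory of $(\OO,A)$, compactness would give a settled $u$ and a formula $v$ true of $A$ with $u\lhd v$. Then $v$ would be settled, contradicting $A\in X$. By resplendence, such sets $I,J$ exist in $\OO$. They differ only inside $X$, so they agree below level $\rho(A)$. This contradicts strictness.
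\end{proof}

\begin{corollary}
Being universally monotone and being universally ordered are $\Sigma^0_1$-complete.
\end{corollary}
\begin{proof}
The first is the validity of an FO sentence. By Theorem~\ref{thm:ordered}, the second is the existence of formulas that make a certain FO sentence valid. The rule set $\{L\rul\neg\sigma\land\neg L\}$ has either property iff $\sigma$ is valid.
\end{proof}

\section{Iterated definitions without quantifier alternation}\label{sec:af}

\begin{definition}
A rule set is \emph{alternation-free} if each body is a Boolean combination of formulas $\exists\bar y\,\psi$, where $\psi$ is a Boolean combination of defined atoms and FO formulas over the parameters.
\end{definition}

Normal logic programs and $\D_{ev}^\circ$ are alternation-free. For such rule sets, dependency is described by a graph. Draw an \emph{edge} from $A$ to $B$ if, for some $I$, exactly one of $I$ and $I\cup\{B\}$ derives $A$. Call the edge \emph{negative} if $I\vdash A$ and $I\cup\{B\}\nvdash A$ for some $I$.

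\begin{lemma}\label{lem:edges}
Let $\D$ be alternation-free. Then $\rho$ is a layering iff $\rho(B)\le\rho(A)$ for every edge from $A$ to $B$, with strict inequality for negative edges.
\end{lemma}
\begin{proof}
Necessity follows from $(*)$. For sufficiency, suppose that $I\vdash A$ and $J\nvdash A$ violate $(*)$. Then $A$ has no edge into $I\setminus J$ and no negative edge into $J\setminus I$. So changing a single atom from its value in $I$ to its value in $J$ never destroys the derivability of $A$.

Let $H=\{K\mid I\cap J\subseteq K\subseteq I\cup J\}$, with the product topology, and let $U=\{K\in H\mid K\vdash A\}$. The points of $H$ that differ finitely from $I$ are in $U$. Those that differ finitely from $J$ are not. Both kinds of points are dense, so the boundary of $U$ is all of $H$.

On the other hand, each formula $\exists\bar y\,\psi$ defines an open subset of $H$, and the boundary of an open set is nowhere dense. Since $U$ is a finite Boolean combination of such sets, its boundary is nowhere dense too. This is a contradiction.
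\end{proof}

We use two standard facts \citep{Sacks90}. Well-foundedness of recursive relations is $\Pi^1_1$-complete. The rank of an arithmetical well-founded relation is a recursive ordinal.

\begin{theorem}\label{thm:af}
For alternation-free rule sets, the following hold.
\begin{enumerate}
\item Being universally iterated is $\Pi^1_1$-complete.
\item If $\D$ is universally iterated, one recursive ordinal bounds its height in all contexts.
\item Every recursive ordinal is exceeded by the height in $\N$ of some universally iterated $\D$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Upper bounds.} Write $A\gg B$ if there is a finite path from $A$ to $B$ whose last edge is negative. Levels of a layering decrease strictly along $\gg$. Conversely, if there is no infinite chain $A_0\gg A_1\gg\cdots$, then the rank function of $\gg$ satisfies the conditions of Lemma~\ref{lem:edges}. Hence $\D$ is iterated in $\OO$ iff there is no such chain.

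Let $T$ be the tree of sequences $(d_1,\dots,d_k)$ such that some context has a chain $A_0\gg\dots\gg A_k$ witnessed by paths of lengths $d_1,\dots,d_k$. Membership in $T$ is the satisfiability of an FO sentence, with a constant for each atom on the paths and a predicate $I$ for each edge. So $T$ is $\Pi^0_1$. An infinite chain in some context gives an infinite branch of $T$. By compactness, an infinite branch gives an infinite chain in some context. Therefore $\D$ is universally iterated iff $T$ is well-founded, which is a $\Pi^1_1$ condition.

If $T$ is well-founded, induction on $T$ shows that for every chain as above, the $\gg$-rank of $A_k$ is at most the rank of $(d_1,\dots,d_k)$ in $T$. Taking $k=0$ gives (2).

\emph{Lower bounds.} Let $R\subseteq\N^2$ be recursive. Compute a bounded formula $r(a,b,t)$, having $a<t$ and $b<t$ as conjuncts, such that $R(a,b)$ iff $\N\models\exists t\,r(a,b,t)$. Let
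\[
\D_R=\defin{
P(a)\rul\exists b\,\exists t\,\neg W(a,b,t,t)\\
W(a,b,t,x)\rul x=0\land\PA\land r(a,b,t)\land P(b)\\
W(a,b,t,x)\rul\exists y\,(x=y+1\land W(a,b,t,y))}
\]
If $r(a,b,t)$ holds in $\N$, then $P(a),W(a,b,t,t),\dots,W(a,b,t,0),P(b)$ is a path whose first edge is negative. So every layering in $\N$ has $\rho(P(a))>\rho(P(b))$ whenever $R(a,b)$. Thus, if $\D_R$ is iterated in $\N$, then $R$ has no infinite chain $a_0\,R\,a_1\,R\cdots$, and the height of $\D_R$ is at least the rank of $R$.

Conversely, suppose $R$ has no infinite chain, and let $\mathit{rk}$ be its rank function. If $\OO\not\models\PA$, put $W$ at level $0$ and $P$ at level $1$. Otherwise give $P(a)$ level $1+\mathit{rk}(a)$ if $a$ is standard, and level $1$ if not. Give $W(a,b,t,x)$ the level of $P(b)$ if $x$ is standard and $\OO\models r(a,b,t)$, and level $0$ otherwise.

Each $W$-atom then depends only on its own layer, positively. If $W(a,b,t,t)$ has non-zero level, then $t$ is standard and $r(a,b,t)$ holds, so $a,b$ are standard and $R(a,b)$. In all cases $W(a,b,t,t)$ is strictly below $P(a)$. So $\D_R$ is universally iterated. This proves hardness and (3).
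\end{proof}

\section{Iterated definitions in general}\label{sec:general}

With one quantifier alternation, a body can depend on a set of atoms without depending on any single one of them. An example is ``$C(r)$ holds for all sufficiently large $r$''. Such bodies let a wire pass through limit ordinals.

\paragraph{A liar at the end of a wire}
Let $\sigma$ be a sentence. Let $<$ be a formula that defines, in every model of $\sigma$, a linear order on the tuples of some fixed length. With $p,q,r$ ranging over these tuples, put
\[
\D_\sigma=\defin{
C(p)\rul\neg\exists q\,(q<p)\land\neg L\\
C(p)\rul\exists q\,\big(q<p\land\forall r\,(q\le r<p\Rightarrow C(r))\big)\\
L\rul\sigma\land\exists q\,\forall r\,(q\le r\Rightarrow C(r))}
\]

\begin{proposition}\label{prop:liar}
If $\OO\models\sigma$ and $<$ is a well-order, then $\D_\sigma$ is not iterated in $\OO$. In every other context it is iterated, with height at most $2$.
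\end{proposition}
\begin{proof}
In the first case, suppose $\rho$ is a layering. For the least $p$ we have $\emptyset\vdash C(p)$ and $\{L\}\nvdash C(p)$, so $\rho(L)<\rho(C(p))$. Any other $C(p)$ is derivable from $\{C(r)\mid r<p\}$ and not from $\emptyset$, so $\rho(C(r))\le\rho(C(p))$ for some $r<p$. By induction, $L$ is strictly below every $C(p)$. But $L$ is derivable from the set of all $C$-atoms and not from $\emptyset$, which contradicts $(*)$.

If $\sigma$ is false, put $L$ at level $0$ and $C$ at level $1$. In the remaining case, let $V$ be the largest well-ordered initial segment of $<$. Its complement is non-empty and has no least element. Put the atoms $C(p)$ with $p\in V$ at level $1$ and all other atoms at level $0$. The first rule never applies at level $0$. In the other bodies for atoms of level $0$, the witness $q$ can be increased until it leaves $V$, so these bodies depend only on layer $0$. All bodies are positive in $C$. Hence this is a layering.
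\end{proof}

\paragraph{Obstructions}
The graph of Section~\ref{sec:af} no longer tells us whether a layering exists. The following notion does.

\begin{definition}
An \emph{obstruction} consists of a non-empty set $Y\subseteq\At$, a well-order $<$ of $Y$, and for each $A\in Y$ sets $I_A,J_A\subseteq\At$ such that
\[
I_A\vdash A,\qquad J_A\nvdash A,\qquad J_A\setminus I_A\subseteq Y,\qquad I_A\setminus J_A\subseteq\{B\in Y\mid B<A\}.
\]
\end{definition}

\begin{proposition}\label{prop:obstruction}
$\D$ is iterated in $\OO$ iff there is no obstruction.
\end{proposition}
\begin{proof}
Suppose there are both a layering and an obstruction. Among the atoms of $Y$ of least level, let $A$ be the $<$-least. Then $I_A,J_A$ violate $(*)$.

Now suppose there is no obstruction. We assign levels by transfinite recursion. Let $Y$ be the set of atoms that have not received a level below $\alpha$, and assume $Y\ne\emptyset$. Build a well-ordered sequence of distinct atoms of $Y$ as follows. As long as possible, append an atom $A$ for which there are $I,J$ with $I\vdash A$, $J\nvdash A$, $J\setminus I\subseteq Y$, and $I\setminus J$ contained in the sequence so far. Let $X$ be the set of atoms in the completed sequence. Since there is no obstruction, $X\ne Y$. Give level $\alpha$ to the atoms of $Y\setminus X$. Eventually every atom receives a level.

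Let $A$ have level $\alpha$, with $I\vdash A$ and $J\nvdash A$. Since $A$ could not be appended, some $B\in I\setminus J$ is outside $X$, or some $B\in J\setminus I$ is outside $Y$. In the first case $B$ has level at most $\alpha$, and in the second its level is below $\alpha$. This is $(*)$.
\end{proof}

\begin{theorem}\label{thm:general}
A rule set is universally iterated iff it is iterated in every finite or countable context. This property is $\Pi^1_2$-complete. Hardness holds already for bodies with one quantifier alternation over defined atoms.
\end{theorem}
\begin{proof}
Expand a context with an obstruction, coding the families $I_A$ and $J_A$ as binary relations on $\At$. Apart from the well-foundedness of $<$, the requirements form one FO sentence, computable from $\D$. A countable elementary substructure satisfies this sentence, and $<$ remains well-founded on it. This proves the first claim. It also shows that $\D$ fails to be universally iterated iff this sentence has a countable model in which $<$ is well-founded. That is a $\Sigma^1_2$ condition.

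For hardness, let $X\subseteq\N$ be $\Sigma^1_2$. The Kleene--Brouwer normal form \citep{Sacks90} gives an arithmetical formula defining, for each $n$ and each $Z\subseteq\N$, a linear order $<_{n,Z}$ of $\N$, such that $n\in X$ iff $<_{n,Z}$ is a well-order for some $Z$. Treat $Z$ as a predicate symbol. Let $\sigma_n$ state $\PA$ and that $<_{n,Z}$ is a linear order of the domain. Order pairs by the lexicographic product of the arithmetical order and $<_{n,Z}$.

This product is a well-order iff both factors are, and the only well-ordered model of $\PA$ is $\N$. So $\sigma_n$ has a model in which the pairs are well-ordered iff $n\in X$. By Proposition~\ref{prop:liar}, $\D_{\sigma_n}$ is universally iterated iff $n\notin X$.
\end{proof}

\paragraph{Summary: implications for syntactic criteria}
Logical equivalence of rule bodies is an r.e.\ relation. So no r.e.\ class of rule sets captures the universally iterated ones up to equivalence of bodies, as positive rule sets do for the universally monotone ones. By Theorem~\ref{thm:af}, this is so even in the alternation-free case.

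\section{Auxiliary concepts and extension to all contexts}\label{sec:aux}

\citet{DBV17} note that iterated definitions are brittle. If $n=m+1$ in $\D_{ev}$ is replaced by an auxiliary predicate defined in the same rule set, the result is no longer iterated in $\N$. The reason is that a layering must work for all values of the auxiliary predicate, including wrong ones. Wires remove this problem whenever the auxiliary concepts have a stratified definition.

\begin{theorem}\label{thm:aux}
Let $\Theta$ be stratified, and let $\D$ be a rule set whose defined predicates do not occur in $\Theta$. The defined predicates of $\Theta$ may be parameters of $\D$. One can compute a rule set $\D[\Theta]$ that defines the predicates defined in $\Theta$ and $\D$, together with new ones, and has the following properties. Let $\OO$ be any context for the remaining parameters, and let $\OO_\Theta$ be its expansion by the set that $\Theta$ defines.
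\begin{enumerate}
\item $\D[\Theta]$ is iterated in $\OO$ iff $\D$ is iterated in $\OO_\Theta$.
\item In that case, both give the same values to the defined predicates of $\D$, and the height of $\D[\Theta]$ in $\OO$ is at least that of $\D$ in $\OO_\Theta$.
\end{enumerate}
\end{theorem}

It suffices to treat positive $\Theta$, since for strata $\Theta_1,\dots,\Theta_n$ we can take $\D[\Theta_n]\cdots[\Theta_1]$. The idea is to make the rules of $\D$ read every defined atom through a wire that runs along the stages of $\Theta$. A wrong value of the auxiliary predicates will either fail an FO test or cut all the wires.

\paragraph{Guessing the stages}
From here on, $p,q,r$ range over atoms of $\Theta$, and $A,B$ over atoms of $\D$. Let $\Gamma(X)$ be the set of atoms that $\Theta$ derives from $X$, and let $S$ be the least fixpoint of $\Gamma$. By adding a trivial fact to $\Theta$, we may assume $S\ne\emptyset$. Put $S^\alpha=\Gamma(\bigcup_{\beta<\alpha}S^\beta)$. Let $|p|$ be the least $\alpha$ with $p\in S^\alpha$, and let $|p|=\infty$ if $p\notin S$.

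By the stage comparison theorem \citep[Theorem 2A.2]{Mos74}, the relation $|q|<|p|$ has a positive inductive definition, which is obtained effectively from $\Theta$ and does not depend on the context. Let $\Theta^+$ be $\Theta$ together with this definition, with $E(q,p)$ denoting the relation.

A \emph{guess} is any interpretation of the defined predicates of $\Theta^+$. It provides a set $F$ of true $\Theta$-atoms and sets $E_p=\{q\mid E(q,p)\}$. The guess is \emph{good} if:
\begin{itemize}
\item[(G1)] $\Gamma(F)\subseteq F$;
\item[(G2)] $E_p\subseteq F$ and $p\in\Gamma(E_p)\setminus E_p$, for all $p\in F$;
\item[(G3)] $\Gamma(E_q)\subseteq E_p$, for all $p\in F$ and $q\in E_p$;
\item[(G4)] the sets $E_p$ with $p\in F$ are linearly ordered by inclusion.
\end{itemize}
These conditions form an FO sentence $\Good$. The \emph{true guess} $G$ is the least fixpoint of $\Theta^+$. It has $F=S$ and $E_p=\{q\mid |q|<|p|\}$, and it is good.

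Introduce new defined atoms $C(B,p)$. For a set $X$ of $\Theta$-atoms, let
\[
\Tail(B,X)\quad\text{abbreviate}\quad\exists q\in X\ \forall r\in X\setminus E_q\ \ C(B,r).
\]

\begin{lemma}\label{lem:cut}
Fix a good guess.
\begin{enumerate}
\item $S\subseteq F$, and $S\subsetneq E_p$ for every $p\in F\setminus S$.
\item If $X\subseteq F$ and $X\not\subseteq S$, then $\Tail(B,X)$ does not depend on the atoms $C(B,r)$ with $r\in S$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) $S\subseteq F$ follows from (G1). Suppose $F\ne S$, and let $Z$ be the intersection of the sets $E_p$ with $p\in F\setminus S$. For each such $p$ we have $E_p\not\subseteq S$, since otherwise $p\in\Gamma(E_p)\subseteq S$. Pick $q\in E_p\setminus S$. Then $q\in F\setminus S$, so $\Gamma(Z)\subseteq\Gamma(E_q)\subseteq E_p$. As $p$ was arbitrary, $\Gamma(Z)\subseteq Z$, and hence $S\subseteq Z$.

(2) Pick $q_0\in X\setminus S$. If $q$ witnesses $\Tail(B,X)$ and $E_q\subseteq E_{q_0}$, then $q_0$ is a witness too. By (G4) we may therefore restrict the existential quantifier to those $q$ with $E_q\supseteq E_{q_0}$. For these, $X\setminus E_q$ is disjoint from $S$ by (1).
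\end{proof}

\paragraph{The construction}
The rule set $\D[\Theta]$ consists of $\Theta^+$ and the rules
\[
\defin{
C(B,p)\rul\Good\land p\in F\land\big((E_p=\emptyset\land B)\lor\Tail(B,E_p)\big)\\
A\rul\Good\land\widehat\varphi_A}
\]
Here $\widehat\varphi_A$ is the disjunction of the bodies of $\D$ for $A$, with every occurrence of a defined atom $B$ of $\D$ replaced by $\Tail(B,F)$. The defined predicates of $\Theta$ in these bodies are left in place, so they are read from the guess.

\begin{proof}[Proof of Theorem~\ref{thm:aux}]
For a set $I$ of $\D$-atoms, let
\[
I^*=G\cup I\cup\{C(B,p)\mid B\in I,\ p\in S\}.
\]
Under the true guess, $q\notin E_q$. So for non-empty $X\subseteq S$, the formula $\Tail(B,X)$ holds in $I^*$ iff $B\in I$. Consequently,
\begin{equation}\tag{$\dagger$}
I^*\vdash A\ \text{ iff }\ I\vdash A,\qquad\qquad I^*\vdash C(B,p)\ \text{ iff }\ C(B,p)\in I^*,
\end{equation}
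where $I\vdash A$ refers to $\D$ in $\OO_\Theta$.

\emph{From $\D$ to $\D[\Theta]$.} Let $\rho$ be a layering of $\D$ in $\OO_\Theta$. Give level $0$ to the atoms of $\Theta^+$, and level $1$ to the atoms $C(B,p)$ with $p\notin S$. Give level $2+\rho(B)$ to $B$ and to the atoms $C(B,p)$ with $p\in S$. We check that this is a layering.

Layer $0$ has positive bodies that mention no other layer. Consider an atom of level $\alpha\ge1$ and sets $I\le_\alpha J$. These sets contain the same guess. We may assume that it is good, since otherwise the atom is not derivable from $I$. There are three cases.
\begin{itemize}
\item The atom is $C(B,p)$ with $p\notin S$. It can be derived only if $p\in F$. Then $E_p\not\subseteq S$ by Lemma~\ref{lem:cut}(1), so the body reduces to $\Tail(B,E_p)$. This is positive in $C$ and, by Lemma~\ref{lem:cut}(2), depends only on $C$-atoms of level $1$.
\item The atom is $C(B,p)$ with $p\in S$. Apart from the guess, its body mentions only $B$ and atoms $C(B,r)$. These occur positively and have level at most $\alpha$.
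\item The atom is $A$. Let $\hat I$ be the set of $B$ such that $\Tail(B,F)$ holds in $I$, and define $\hat J$ likewise. If $F\ne S$, then $\hat I=\hat J$ by Lemma~\ref{lem:cut}, so the body has the same value in $I$ and $J$. If $F=S$, the parameters of $\D$ have their values from $\OO_\Theta$. Moreover, $\Tail(B,F)$ is then a monotone function of atoms of level $2+\rho(B)$. So $\hat I\le_{\rho(A)}\hat J$ with respect to $\rho$, and $\hat I\vdash A$ implies $\hat J\vdash A$.
\end{itemize}
In each case, derivability from $I$ implies derivability from $J$.

\emph{The defined sets.} Let $M$ and $M'$ be the sets defined by $\D$ and $\D[\Theta]$. We show $M'=M^*$ by induction on levels, using Proposition~\ref{prop:layer}. On layer $0$, both equal $G$. On layer $1$, both are empty, since $F=S$. Suppose they agree below level $2+\alpha$. By $(\dagger)$, $M^*$ is saturated, so $M'\subseteq M^*$ on layer $2+\alpha$.

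For the other inclusion, let $N$ be the set of $\D$-atoms in $M'$. Since $M'$ is saturated, induction on $|p|$ gives $C(B,p)\in M'$ for all $B\in N$ and $p\in S$. So $N^*\subseteq M'$, and these two sets agree below level $2+\alpha$ by the induction hypothesis. If $\rho(A)=\alpha$ and $N\vdash A$, then $N^*\vdash A$, hence $M'\vdash A$, hence $A\in N$. Thus $N$ is saturated on layer $\alpha$ of $\rho$, and it agrees with $M$ below that layer. So $M\subseteq N$ on layer $\alpha$, and $M^*\subseteq N^*\subseteq M'$ on layer $2+\alpha$.

\emph{From $\D[\Theta]$ to $\D$.} Let $\rho'$ be any layering of $\D[\Theta]$. For $p\in S$, the atom $C(B,p)$ is derivable from $G\cup\{B\}\cup\{C(B,r)\mid |r|<|p|\}$ but not from $G$. By $(*)$ and induction on $|p|$, it follows that $\rho'(B)\le\rho'(C(B,p))$.

Now suppose $I\vdash A$ and $J\nvdash A$ for $\D$. By $(\dagger)$, we can apply $(*)$ to $I^*$ and $J^*$. If the atom it provides is $C(B,p)$, then $B$ serves equally well, by the inequality just shown. So the restriction of $\rho'$ to the $\D$-atoms is a layering of $\D$. This also proves the claim about heights.
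\end{proof}

\paragraph{Extending a definition to all contexts}
Call a class $\KK$ of contexts \emph{definable by stratified rules} if some stratified $\Theta$ defines a proposition $\Ok$ that is true exactly in the members of $\KK$, among all finite and infinite contexts.

\begin{corollary}\label{cor:extend}
Let $\KK$ be definable by stratified rules, and let $\D$ be iterated in every member of $\KK$. Then some universally iterated rule set gives the defined predicates of $\D$ the same values as $\D$ does in every member of $\KK$, and has at least the same height there.
\end{corollary}
\begin{proof}
Add the conjunct $\Ok$ to every body of $\D$. The result is iterated in every $\OO_\Theta$, since outside $\KK$ it derives nothing. Apply Theorem~\ref{thm:aux}.
\end{proof}

\begin{example}\label{ex:classes}
Let $\sigma$ be a sentence and $<$ a definable relation. The rules
\[
\defin{\mathit{Acc}(x)\rul\forall y\,(y<x\Rightarrow\mathit{Acc}(y))\\ \Ok\rul\sigma\land\forall x\,\mathit{Acc}(x)}
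\]
define the class of models of $\sigma$ in which $<$ is well-founded. Taking $\sigma=\PA$, we see that every relation with an iterated definition in $\N$ also has a universally iterated one. Applying the construction to a linear order and its reverse defines the class of finite ordered structures.
\end{example}

\begin{example}
The rule $P(x)\rul\forall y\,(y<x\Rightarrow\neg P(y))$ is an ordered definition in every well-order. If $y<x$, then $\emptyset\vdash P(x)$ and $\{P(y)\}\nvdash P(x)$. So its height in a non-zero ordinal $\eta$ is $\eta$. By Corollary~\ref{cor:extend}, some universally iterated rule set has no ordinal bound on its heights. This completes the table of the introduction.
\end{example}

\section{Beyond stratification and the well-founded semantics}\label{sec:beyond}

In the examples so far, the layers could be read off from the context. A layering can also be as hard to find as the solution of a search problem.

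Let $\psi$ be a sentence over the parameters and some further predicates $\bar Q$. A \emph{solution} in $\OO$ is a set of $\bar Q$-atoms that makes $\psi$ true. Let
\[
\D^\psi=\defin{Q(\bar x)\rul Q(\bar x)\lor\neg\psi\qquad\text{for each $Q$ in $\bar Q$}\\ \Yes\rul\psi}
\]

\begin{proposition}\label{prop:unique}
If $\psi$ has at most one solution in $\OO$, then $\D^\psi$ is iterated in $\OO$. Its defined set contains $\Yes$ iff there is a solution.
\end{proposition}
\begin{proof}
If there is no solution, the $\bar Q$-atoms are always derivable and $\Yes$ never is. Otherwise let $w$ be the solution. A $\bar Q$-atom $A$ is underivable from $I$ iff $A\notin w$ and the $\bar Q$-part of $I$ is exactly $w$. Put $w$ at level $0$, the other $\bar Q$-atoms at level $1$, and $\Yes$ at level $2$.

Atoms of level $0$ are always derivable. If $I\le_1J$ and the $\bar Q$-part of $J$ is $w$, then so is that of $I$. Finally, $\Yes$ depends only on lower layers. So this is a layering. The induction derives all of layer $0$, then nothing in layer $1$, and then $\Yes$.
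\end{proof}

We recall two facts about finite structures. The well-founded model of a rule set, and in particular the set defined by a stratified one, is definable in least fixpoint logic FO(LFP) \citep{VG93}. For every FO(LFP) sentence there is a $k$ such that the sentence cannot distinguish two finite structures on which Duplicator wins the $k$-pebble game \citep{EF99}.

\begin{theorem}\label{thm:lfp}
Some universally iterated rule set defines a property of finite contexts that is not definable in FO(LFP). Hence no rule set defines this property under the well-founded semantics, even with auxiliary predicates.
\end{theorem}
\begin{proof}
Let $\KK$ consist of the structures whose elements are partitioned into \emph{points}, \emph{lines}, \emph{feet} and \emph{patterns}, subject to the following conditions.
\begin{itemize}
\item The points and lines together form a finite linearly ordered set, and there is at least one line.
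\item Any two distinct points lie on exactly one common line. Every point lies on an even number of lines, and every line has an odd number of points.
\item Every foot lies above exactly one point, and there are two feet above each point.
\item Every pattern lies above exactly one line. It contains one foot above each point of that line, and no other feet. Two patterns above the same line differ at an even number of points.
\end{itemize}
Finiteness of the order is expressed as in Example~\ref{ex:classes}. The parity of a definable subset of a finite order is computed by positive rules that run along the order. So $\KK$ is definable by stratified rules.

Let $\psi$ say that $Q$ consists of exactly one foot above each point, and that above every line there is a pattern whose feet are all in $Q$. We claim that $\psi$ has at most one solution in each member of $\KK$. The set $Z$ of points at which two solutions differ meets every line in an even number of points. Summing over the lines through a point $x$ shows that $|Z\setminus\{x\}|$ is even. Since this holds for every $x$, the set $Z$ is empty or contains all points. The latter is impossible, because lines have odd size.

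By Proposition~\ref{prop:unique} and Corollary~\ref{cor:extend}, some universally iterated rule set makes $\Yes$ true in a member of $\KK$ iff $\psi$ has a solution there. It remains to show that FO(LFP) cannot do this on the finite members of $\KK$.

Let $k$ be an odd prime. Take the affine plane of order $k$, with a fixed order on its points and lines. Each line has $k$ points, and each point lies on $k+1$ lines. For a map $b$ from lines to $\mathbb F_2$, define $\OO_b\in\KK$ as follows. The feet above $x$ are $(x,0)$ and $(x,1)$. The patterns above a line $\ell$ are the maps $f\colon\ell\to\mathbb F_2$ with sum $b(\ell)$, and $f$ contains the feet $(x,f(x))$.

In $\OO_0$, the feet $(x,0)$ form a solution. Now let $b$ be $1$ on exactly one line. Then $\OO_b$ has no solution: its values would sum to $1$ over the parallel class of that line, and to $0$ over any other parallel class, although each class partitions the points.

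Duplicator wins the $k$-pebble game on $\OO_0$ and $\OO_b$. She maintains a map $s$ into $\mathbb F_2$, defined on the points below pebbled feet and on all points of the lines below pebbled patterns. On each such line $\ell$, the sum of $s$ is $b(\ell)$. She matches points and lines with themselves, a foot $(x,i)$ with $(x,i+s(x))$, and a pattern $f$ above $\ell$ with $f+s|_\ell$. This is a partial isomorphism.

When a pebble is lifted, she restricts $s$ to what the other pebbles require. If it is placed on a foot, she extends $s$ arbitrarily where needed. Suppose it is placed on a pattern above a line $\ell$ that has no other pebbled pattern. Each of the other pebbles fixes $s$ on at most one point of $\ell$. So some point of $\ell$ is free, and she can extend $s$ to $\ell$ with sum $b(\ell)$. In the remaining cases no extension is needed. Since $k$ can be arbitrarily large, the theorem follows.
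\end{proof}

\paragraph{The cost of not knowing the order}
For a fixed rule set, the defined set in a finite context can be computed in polynomial time if a layering is supplied. Recall that UP is the class of languages accepted by nondeterministic polynomial-time machines with at most one accepting run on each input.

\begin{theorem}\label{thm:up}
Every language in UP is decided, on words viewed as finite ordered structures, by a universally iterated rule set. Hence, if the defined set of each universally iterated rule set is computable in polynomial time from the finite context alone, then $\mathrm P=\mathrm{UP}$ and integers can be factored in polynomial time.
\end{theorem}
\begin{proof}
The proof of Fagin's theorem gives a sentence $\psi$ whose solutions in an ordered word structure correspond one-to-one to the accepting runs on that word \citep[see][]{Kolaitis90}. The class of finite word structures is definable by stratified rules. Apply Proposition~\ref{prop:unique} and Corollary~\ref{cor:extend}. Finally, the bits of the prime factorization of an integer form a language in UP \citep{FK92}.
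\end{proof}

\paragraph{Summary: implications for the role of the induction order}
\citet{DBV17} show that the defined set does not depend on the induction order. They conjecture that well-founded induction, which is tractable and needs no order, constructs this set for the definitions that occur in practice. Our results leave that conjecture open. They show that ``occurring in practice'' cannot be replaced by ``iterated'', or even by ``iterated in every context''. Rewriting the rules does not help, by Theorem~\ref{thm:lfp}. Nor does any other polynomial-time construction, unless $\mathrm P=\mathrm{UP}$.

\section{Conclusion}

We asked whether a rule set that is an inductive definition in every context must be essentially stratified. It must in the monotone and ordered cases. It need not when the two principles are combined, because a monotone induction can serve as a wire that carries dependencies in the intended contexts and breaks in the others. As a result, the universally iterated rule sets admit no effective syntactic criterion, and they can express everything that iterated definitions express on $\N$, on well-orders, or on finite ordered structures.

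Two questions remain open. We have not determined exactly which properties of finite ordered structures these rule sets define. We also do not know whether Theorem~\ref{thm:aux} holds, over arbitrary contexts, when $\Theta$ is only assumed to be universally iterated.

\end{document}
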